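# Why Consecutive Updates Point Backwards in Semi-Asynchronous Model Averaging with Memoryless Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou et al. observed that consecutive global updates in semi-asynchronous federated learning have mean cosine about −0.42 on every data split they tried, and they use this cosine to decide when to aggregate. We ask how much it can depend on the learning problem. We consider M clients with exponential response times and a server that averages buffered local models with equal weights. For equal response rates and a fixed buffer size B, we determine the exact long-run range of the correlation between consecutive updates over all local training rules, including history-dependent ones. With unit server step, this range is −1/2 ± B^{3/2}/(2M) to first order, and it stays negative up to a sharp threshold B ≈ 0.8346 M^{2/3}. A weaker bound covers unequal rates. We also analyze the cosine-threshold aggregation rule, for equal rates, unit server step, dominant high-dimensional Gaussian noise, and large buffer bounds that are comparable to each other and small relative to the population. With high probability, the buffer stays at its minimum size if the threshold exceeds −1/2, and at its maximum size if the threshold is below −1/2.**

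***Index Terms*—Semi-asynchronous federated learning, directional similarity, aggregation timing.**

## I. Introduction

Semi-asynchronous federated learning (FL) lets a server update the global model once a few clients have reported. This avoids waiting for stragglers, but the reported models were trained from different old versions of the global model. The server must also decide how many reports to collect.

The Similarity-Aware Aggregation (SAA) strategy of Zhou et al. [1] bases that decision on *directional similarity*, the cosine between the proposed global update and the previous one. The server aggregates when the cosine falls to a threshold ρ. The experiment behind this rule contains an unexplained regularity. Across six data splits, accuracy ranges from 60% to 70%, yet the mean directional similarity stays between −0.428 and −0.419 [1, Table I]. How far can any choice of data, loss or local optimizer move this statistic?

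We show that the freedom is small when the buffer is small. The server repeatedly samples from a pool of unfinished local models, and successive differences of independent samples have correlation −1/2. Training can offset this effect only by moving the pool. Since few clients restart in each round, moving the pool also spreads it out, which increases the sampling error.

All our results assume exponential response times and equal aggregation weights. The contributions are as follows.

- For equal rates and a fixed buffer, we find the exact range of the correlation between consecutive updates, up to a boundary term (Theorem 1). No smoothness, convexity, bounded heterogeneity or stationarity is needed. For unit server step, this gives a sharp sign threshold of order $M^{2/3}$.
- For arbitrary rates, a fixed buffer and unit server step, we bound the distance of this correlation from −1/2. If three consecutive buffers rarely share a client, the mean cosine itself lies approximately in $[-1/2,-1/3]$ (Theorem 2).
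- For equal rates and unit server step, in a noise-dominated regime with large comparable buffer bounds, the timing rule of SAA reduces to a choice between two fixed buffer sizes. The switch occurs at ρ = −1/2 (Theorem 3).

## II. Related Work

**Direction of consecutive updates.** Kesten [2] and Pflug [3] used the agreement of successive stochastic gradients to control step sizes. The closest analysis is by Pesme et al. [4]. For sequential SGD on smooth strongly convex losses, they show that the expected inner product is positive far from the optimum. At stationarity it is negative, with size proportional to the step size. The effect studied here has order one, is present far from any optimum, and needs no condition on the losses.

**Staleness in aggregation.** FedAsync [5] and FedSA [6] average stale models, whereas FedBuff [7] adds stale increments. For stale gradients and exponential response times, Mitliagkas et al. [8] show that the expected update acquires positive momentum $1-1/M$. We use their timing assumption but study second moments under model averaging. The convergence theorem in [1] involves ρ only through the buffer bounds. We know of no earlier result on the range of directional correlation in this setting, or on the buffer sizes that the rule selects.

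**Tools.** Tracking a population's variance is standard for averaging processes, with or without noise [9], [10]. Optimizing over Gram matrices and then interpolating a loss follows performance estimation [11]. The triangle argument for a mean turning angle of 120° appears in work on confined trajectories [12]. The recursion in Lemma 2 is a perturbed chain sequence, whose critical constant 1/4 is classical [13].

## III. Preliminary Case Study and Motivation

Suppose all clients have the same linear loss, so local training always adds the same vector $g\ne0$. There is no noise, curvature or heterogeneity. A server that adds increments would see directional similarity 1. A server that averages models sees something quite different.

**Proposition 1.** In the model of Section IV, take equal rates, unit server step and a fixed buffer size $2\le B<M$. For this linear loss, the correlation $R_K$ defined in Eq. (2) converges to

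$$\frac{\vartheta-1}{\vartheta+2},\qquad \vartheta=\frac{B^2(B-1)}{(M-B)^2}.$$

For $M=100$ and $B=10$, the limit is $-8/19\approx-0.421$. Strongly opposed updates therefore occur even when all clients agree perfectly.

## IV. System Model

### A. Model Training

After round $k$, the global model is $w^k\in\mathbb R^d$, and $y_m^k$ is the local model that client $m$ will upload next. We call $(y_m^k)_{m\le M}$ the *pool*. The initial model $w^0$ is deterministic.

In round $k\ge1$, clients report one at a time and then wait for aggregation. The server collects a set $S_k$ of $n_k$ clients and computes

$$\Delta^k=w^k-w^{k-1}=\frac{\eta_g}{n_k}\sum_{m\in S_k}\left(y_m^{k-1}-w^{k-1}\right), \tag{1}$$

where $0<\eta_g\le1$. This is Eq. (2) of [1] with weights $1/n_k$. The experiments there use $\eta_g=1$. Clients in $S_k$ download $w^k$ and produce new models $y_m^k$. For the others, $y_m^k=y_m^{k-1}$.

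### B. Computation and Communication

**Assumption 1** (*Memoryless response*). Response times are independent exponentials with rates $\lambda_m>0$, normalized to sum to one. Given the past and the pool, the next report comes from a client that has not yet reported in this round, with probability proportional to $\lambda_m$. *Equal rates* means $\lambda_m=1/M$.

**Assumption 2** (*Arbitrary local training*). Each $y_m^k$ has a finite second moment. New local models may otherwise be any functions of the past and of fresh randomness.

Both assumptions hold throughout.

### C. Problem Formulation

The directional similarity is $C^k=\cos\angle(\Delta^k,\Delta^{k-1})$. Its norm-weighted aggregate is the *directional correlation*

$$R_K=\frac{\sum_{k=1}^K\mathbb E\langle\Delta^{k+1},\Delta^k\rangle}{\sum_{k=1}^K\mathbb E\|\Delta^k\|^2}. \tag{2}$$

We assume the denominator is positive. Boundary effects are measured by

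$$\omega_K=\frac{\mathbb E\|\Delta^1\|^2+\mathbb E\|\Delta^{K+1}\|^2}{\sum_{k=1}^K\mathbb E\|\Delta^k\|^2}.$$

By *long run* we mean $\omega_K\to0$. For example, $\omega_K=O(1/K)$ when the mean-square update sizes stay within constant factors of one another. We ask which values $R_K$ can take, and which buffer sizes result from thresholding $C^k$.

## V. Analysis of Directional Similarity

All proofs are in the Appendix.

### A. Exact Range for a Fixed Buffer

Let $n_k=B$ for every $k$, and put

$$\kappa=\frac{B}{M-B},\qquad a=\eta_g+\kappa,\qquad b=1-\eta_g,\qquad \epsilon=\kappa\sqrt B.$$

Let $\mathcal T$ be the set of real triples $(P,Q,t)$ satisfying

$$t^2\le P,\qquad Q^2\le P(P-t^2), \tag{3a}$$

$$H:=(1+b^2)P-2bQ-2at+a^2\le\epsilon^2. \tag{3b}$$

Let $R_-$ and $R_+$ be the minimum and maximum of $(Q-t)/(1+P)$ on $\mathcal T$.

**Theorem 1.** Assume equal rates and $2\le B<M$.

(a) There is a constant $c=c(M,B,\eta_g)$ such that, for every dimension, local training rule and $K$,

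$$R_--c\,\omega_K\le R_K\le R_++c\,\omega_K.$$

(b) For each $r\in[R_-,R_+]$, some history-dependent local rule in dimension one has $R_K=r$ and $\omega_K=2/K$ for all $K$.

(c) Suppose $\eta_g<1$, and fix such an $r$ and a horizon $K$. Then $(R_K,\omega_K)$ can be made arbitrarily close to $(r,2/K)$ by clients that take one exact gradient step on fixed polynomial losses, which may be nonconvex.

**Corollary 1.** In Theorem 1 with $\eta_g=1$,

$$-\tfrac12-\tfrac\epsilon2\le R_-\le R_+\le-\tfrac12+\tfrac\epsilon2+2\epsilon^2.$$

Moreover, $R_\pm=-\frac12\pm\frac\epsilon2+O(\epsilon^2)$ as $\epsilon\to0$.

**Corollary 2.** In Theorem 1 with $\eta_g=1$, we have $R_+<0$ if and only if

$$\frac{B^3}{(M-B)^2}<\psi(a):=\min_{x\ge1}\left\{(x-a)^2+\frac{2a}{x}-1\right\}. \tag{4}$$

As $M\to\infty$, the sign changes at $B=(\psi(1)^{1/3}+o(1))M^{2/3}$, where $\psi(1)^{1/3}=0.8346\ldots$

Below this size, no local training rule can make the long-run correlation nonnegative. By Proposition 1, linear losses already change sign at $B\sim M^{2/3}$, so the exponent does not depend on unusual training rules.

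### B. Heterogeneous Response Rates

**Theorem 2.** Let the rates be arbitrary, $\eta_g=1$, and $n_k=B$ for every $k$.

(a) With $\lambda_{\max}=\max_m\lambda_m$,

$$\left|R_K+\tfrac12\right|\le25\left(B^{3/2}\lambda_{\max}+\sqrt B\,\omega_K\right).$$

(b) Suppose all updates are almost surely nonzero, and put $\alpha=\binom{3B}{2}\sum_m\lambda_m^2$. For every $k\ge3$,

$$\left|\mathbb E\arccos C^k-\tfrac{2\pi}3\right|\le\tfrac{2\pi}3\alpha,\qquad -\tfrac12-\tfrac\alpha2\le\mathbb E\,C^k\le-\tfrac13+\tfrac{4\alpha}3.$$

### C. Directional Similarity-Based Aggregation

Fix buffer bounds $1\le M_l\le M_u\le M$. For $k\ge2$, let $C^k(n)$ be the similarity that would result from aggregating the first $n$ reports. The rule of [1] finds the first $n\le M_u$ with $C^k(n)\le\rho$ and takes $n_k=\max\{n,M_l\}$. If there is no such $n$, it takes $n_k=M_u$. We set $n_1=M_l$.

The buffer size now depends on the uploaded models, so Theorems 1 and 2 do not apply. We add an assumption on local training.

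**Assumption 3** (*Noisy local step*). Each local model is the downloaded model plus $g+\xi$. The vector $g$ is determined by the client's identity and the server's history at download time, and $\|g\|\le G$. The noises $\xi$ are fresh independent $N(0,\Gamma)$ vectors. We scale so that $\operatorname{tr}\Gamma=1$ and put $d_{\rm eff}=1/\|\Gamma\|_{\rm op}$.

This includes a noisy gradient step on any differentiable Lipschitz client losses. Here $G$ bounds the signal-to-noise ratio of one local step. Define

$$\Lambda=\log_2(2M_u)\left[\frac1{d_{\rm eff}}+\frac1{M_l}+G^2+\frac{M_u^2}{M^2}\left(1+M_uG^2\right)\right].$$

**Theorem 3.** Assume equal rates, $\eta_g=1$, Assumption 3, $M_u\le\chi M_l$ and $\rho\ne-1/2$. There are $c$ and $k_0$, depending only on $\rho$ and $\chi$, such that for every $k\ge k_0$,

$$\Pr(n_k\ne M_l)\le c\Lambda\quad\text{if }\rho>-\tfrac12,$$

$$\Pr(n_k\ne M_u)\le c\Lambda\quad\text{if }\rho<-\tfrac12.$$

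These bounds are uniform in time. When $\Lambda$ is small, the rule uses one fixed buffer size in all but a small expected fraction of rounds. That size depends only on which side of −1/2 the threshold lies.

## VI. Numerical Evaluation

Table I evaluates our formulas. We have not run training experiments.

| $B$ | $R_-$ | $R_+$ | Linear loss |
|---|---|---|---|
| 5 | −0.555 | −0.437 | −0.492 |
| 10 | −0.645 | −0.298 | −0.421 |
| 20 | −0.823 | 0.198 | 0.059 |

TABLE I: Long-run correlation for $M=100$, equal rates and $\eta_g=1$

For $M=100$, criterion (4) holds exactly when $B\le16$. The row $B=10$ uses the population and buffer size of the case study in [1].

The agreement between −8/19 and the reported −0.42 should not be read as a fit. That experiment reports an unweighted mean of cosines, and the evaluation in [1] uses half-normal computation times. Our linear example is also one-dimensional, so it cannot reproduce the small reported variance. Theorems 2 and 3 are informative for large systems and give no useful numerical bound at $M=100$, $B=10$.

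## VII. Conclusion

With memoryless response times, equal weights, unit server step and a small buffer, model averaging keeps the long-run correlation of consecutive updates near −1/2 whatever the clients learn. For equal rates we found exactly how far training can move it. In the regime of Theorem 3, the same value −1/2 separates two fixed-buffer behaviors of the timing rule. Other response-time laws and the similarity-dependent weights of full SAA remain open.

## Appendix

Write $\mathcal F_k$ for the history through round $k$, including the pool $y^k$. Let $\bar y^k$ be the pool mean, $V^k=M^{-1}\sum_m\|y_m^k-\bar y^k\|^2$ its variance, and $q=B/M$. For a fixed buffer, define

$$v^k=\bar y^k-w^k,\qquad \zeta^k=\frac1B\sum_{m\in S_k}y_m^{k-1}-\bar y^{k-1},\qquad z^k=\frac1B\sum_{m\in S_k}y_m^k-\bar y^k,$$

and put $s_k=\mathbb E\|\zeta^k\|^2$. Under equal rates, $S_k$ is a uniform $B$-subset given $\mathcal F_{k-1}$, so $\mathbb E[\zeta^k\mid\mathcal F_{k-1}]=0$.

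The mean of the unchanged pool entries equals both $\bar y^{k-1}-\kappa\zeta^k$ and $\bar y^k-\kappa z^k$. Together with Eq. (1), this gives

$$\Delta^k=\eta_g(v^{k-1}+\zeta^k),\qquad v^k=bv^{k-1}-a\zeta^k+\kappa z^k. \tag{5}$$

**Lemma 1.** Assume equal rates, and let $V_{\rm new}^k$ be the empirical variance of $(y_m^k)_{m\in S_k}$. Then

$$\mathbb E\|z^k\|^2+(1-q)\mathbb EV_{\rm new}^k=Bs_k+(M-1)(s_{k+1}-s_k). \tag{6}$$

*Proof.* Let $V_{\rm old}$ and $V_{\rm rest}$ be the empirical variances of $y^{k-1}$ on $S_k$ and on its complement. Splitting the variance within and between these groups gives

$$V^{k-1}=qV_{\rm old}+(1-q)V_{\rm rest}+\kappa\|\zeta^k\|^2,$$

$$V^k=qV_{\rm new}^k+(1-q)V_{\rm rest}+\kappa\|z^k\|^2.$$

Sampling without replacement gives $\mathbb EV^{k-1}=\kappa(M-1)s_k$ and $\mathbb EV_{\rm old}=\mathbb EV^{k-1}-s_k$. Hence $q\,\mathbb EV_{\rm old}=\kappa(B-1)s_k$. Subtract the two displays, take expectations and divide by $\kappa$. ∎

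### Proof of Proposition 1

Here $V_{\rm new}^k=0$ and $\bar y^k-\bar y^{k-1}=qg$. Thus $z^k=\zeta^k+(1-q)g$ and $v^k=qg-\zeta^k$ for $k\ge1$. Eq. (6) becomes

$$(M-1)(s_{k+1}-s_k)=(1-q)^2\|g\|^2-(B-1)s_k,$$

so $s_k\to s=(1-q)^2\|g\|^2/(B-1)$. Since $\Delta^{k+1}=qg+\zeta^{k+1}-\zeta^k$, the correlation tends to $(q^2\|g\|^2-s)/(q^2\|g\|^2+2s)$. Finally, $q^2\|g\|^2/s=\vartheta$. ∎

### Proof of Theorem 1

Condition (3a) says that

$$\begin{pmatrix}P&Q&0\\Q&P&-t\\0&-t&1\end{pmatrix}\succeq0, \tag{7}$$

so $\mathcal T$ is closed and convex. It is bounded because $H\ge\eta_g^2P-2a\sqrt P$ on $\mathcal T$, and a feasible point is given below. Its image under $(Q-t)/(1+P)$ is therefore the interval $[R_-,R_+]$.

*(a)* Equip random sequences indexed by $1\le k\le K$ with the inner product $\sum_k\mathbb E\langle\cdot,\cdot\rangle$. Put $X=(v^{k-1})$, $Y=(v^k)$ and $Z=(\zeta^k)$. Define the following linear functions of their Gram matrix:

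$$N=\langle Y,X+Z\rangle,\qquad D=\|X\|^2+\|Z\|^2,$$

$$J=\|Y\|^2-\|X\|^2,\qquad L=\|Y-bX+aZ\|^2-\epsilon^2\|Z\|^2.$$

The martingale difference property gives $\langle X,Z\rangle=0$, $R_K=N/D$ and

$$\omega_KD=\mathbb E\|v^0\|^2+s_1+\mathbb E\|v^K\|^2+s_{K+1}.$$

The sum defining $J$ telescopes. By Eq. (5), $Y-bX+aZ=(\kappa z^k)$. Summing Eq. (6) therefore yields

$$|J|\le\omega_KD,\qquad L\le\kappa^2(M-1)\omega_KD. \tag{8}$$

Now consider all positive semidefinite $3\times3$ matrices with $\langle X,Z\rangle=J=0$ and $L\le0$. If $Z=0$, then $Y=bX$ and $\|Y\|=\|X\|$, so the matrix is zero. Otherwise, scaling to $\|Z\|=1$ gives the matrix (7) with $(P,Q,t)\in\mathcal T$. The maximum of $N-R_+D$ over this set is thus zero.

This semidefinite program is strictly feasible. Take orthogonal nonzero vectors $X,Z,W$ with

$$\|Z\|=1,\qquad \|W\|<\epsilon,\qquad \|X\|^2=\frac{a^2+\|W\|^2}{1-b^2},$$

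and set $Y=bX-aZ+W$. The Gram matrix is positive definite, both equalities hold, and $L<0$.

A strictly feasible semidefinite program with finite value has no duality gap and its dual is attained [14, Sec. 5.9]. Hence there are $c_1\ge0$ and real $c_2,c_3$, depending only on $(M,B,\eta_g)$, such that

$$N-R_+D\le c_1L+c_2J+c_3\langle X,Z\rangle$$

for every positive semidefinite matrix. Applying this to the actual Gram matrix and using Eq. (8) proves the upper bound. The same argument for $R_-D-N$ proves the lower bound.

*(b)* Choose $(P,Q,t)\in\mathcal T$ with ratio $r$. Increasing $Q$ and $t$ by the same amount preserves this ratio and decreases $H$. Increase them as far as (3a) allows, so that $Q^2=P(P-t^2)$. Put $\phi=Q/P$, with $\phi=0$ if $P=0$. Then $Q=\phi P$ and $P=\phi^2P+t^2$.

Take $w^0=0$ and an initial pool with mean $\sqrt P$ and variance $\kappa(M-1)$. Then $(v^0)^2=P$ and $s_1=1$. In round $k$, choose the mean and variance of the $B\ge2$ new local models so that

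$$\kappa z^k=(\phi-b)v^{k-1}+(a-t)\zeta^k,\qquad V_{\rm new}^k=\frac{\epsilon^2-H}{\kappa^2(1-q)}.$$

By Eq. (5), $v^k=\phi v^{k-1}-t\zeta^k$.

Suppose $\mathbb E(v^{k-1})^2=P$ and $s_k=1$. Then $\mathbb E(v^k)^2=P$ and

$$\kappa^2\mathbb E(z^k)^2=(\phi-b)^2P+(a-t)^2=H.$$

Eq. (6) now gives $s_{k+1}=1$. By induction, every round satisfies $\mathbb E(\Delta^k)^2=\eta_g^2(1+P)$ and $\mathbb E[\Delta^{k+1}\Delta^k]=\eta_g^2(Q-t)$.

*(c)* Up to horizon $K$, the rule in (b) is a finite list of numbers $y(h,m)$. Here $h=(S_1,\dots,S_k)$ is a history with $k\le K$, and $m$ is a client restarting after $h$. All clients start at the empty history. Both $R_K$ and $\omega_K$ are continuous in this list near the given rule.

Treat the entries as independent variables. The global model $w(h)$ is a linear form in them, and a model uploaded in round $j$ has coefficient $\eta_gb^{k-j}/B$. Each local model is uploaded at most once. Since $0<b<1$, the coefficients identify $k$ and every $S_j$. Different histories thus give different forms.

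After an arbitrarily small perturbation of the list, all points $w(h)$ are distinct. For any local step size $\eta>0$, polynomial interpolation then gives losses $F_m$ with

$$F_m'(w(h))=\frac{w(h)-y(h,m)}{\eta}.$$

One gradient step on these losses reproduces the perturbed rule. ∎

### Proof of Corollaries 1 and 2

For $\eta_g=1$, condition (3b) reads $(P-t^2)+(t-a)^2\le\epsilon^2$. Therefore $|Q|\le\epsilon\sqrt P$ and

$$0\le1+P-2t=(P-t^2)+(t-1)^2\le(\epsilon+\kappa)^2\le4\epsilon^2.$$

The bounds in Corollary 1 follow from $2\sqrt P\le1+P$ and

$$\frac{Q-t}{1+P}+\frac12=\frac{2Q+(1+P-2t)}{2(1+P)}.$$

The feasible points $t=a$, $P=a^2+\epsilon^2$, $Q=\pm\epsilon\sqrt P$ give the matching expansions.

Since $(1,0,1)\in\mathcal T$, the range contains −1/2. Thus $R_+\ge0$ exactly when some feasible triple has $Q=t$. For such triples, (3a) is equivalent to $|t|\le P/\sqrt{1+P}$, and $H$ is least at the largest $t$. Substituting $x=\sqrt{1+P}$ shows that the minimum of $H$ is $\psi(a)$. This proves criterion (4).

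Taking $x=a$ gives $\psi(a)\le1$, so (4) requires $B<M^{2/3}$. In that range, $a\to1$ and $\epsilon^2=(1+o(1))B^3/M^2$. The threshold follows from continuity of $\psi$. The minimizer for $a=1$ solves $x^3=x^2+1$, which gives $\psi(1)=0.5814\ldots$ ∎

### Proof of Theorem 2

*(a)* Put $q=B\lambda_{\max}$ and $\theta=\sqrt B(q+\omega_K)$. Cauchy–Schwarz gives $|R_K|\le\sqrt{1+\omega_K}$, which proves the claim if $\theta\ge1/16$. Assume $\theta<1/16$. Each report then selects $m$ with conditional probability at most $\lambda_m/(1-q)\le2\lambda_m$.

We first show that, for a fixed pool,

$$\operatorname{Var}\Big(\sum_{m\in S_k}y_m\Big)\ge\frac B4\operatorname{Var}_\lambda(y), \tag{9}$$

where the variance of a vector is its mean squared distance from its mean.

Condition on the first $j-1$ reports. Let $\mu$ be $\lambda$ conditioned on the remaining clients. Center $y$ under $\mu$ and put $\sigma^2=\mathbb E_\mu\|y\|^2$. Let $f(m)$ be the expected sum of the last $B-j$ uploads when report $j$ comes from $m$.

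Run one exponential race among the remaining clients. Its first $B-j$ finishers other than $m$ have the law defining $f(m)$. Deleting $m$ changes the first $B-j$ finishers with probability at most $2q$. When it does, $m$ is replaced by the next finisher, whose conditional law is at most $2\mu$. Hence, for some $f_*$ independent of $m$,

$$\|f(m)-f_*\|\le2q(\|y_m\|+2\sigma).$$

The $j$th increment of the Doob martingale of the sum is $y_m+f(m)$ minus its $\mu$-mean. Its conditional variance is therefore at least $(1-6q)^2\sigma^2$.

We also have $\sigma^2\ge\frac12\sum\lambda_m\lambda_{m'}\|y_m-y_{m'}\|^2$, summed over the remaining clients. Each pair remains with probability at least $1-4q$. Summing over $j$ proves Eq. (9), because $(1-6q)^2(1-4q)\ge1/4$.

Now let $\nu_m=\Pr(m\in S_k)/B\le2\lambda_m$. Redefine $\bar y^k$ and $V^k$ as the mean and variance under $\nu$, and define $v^k,\zeta^k,s_k,X,Y,Z$ accordingly. Again $\zeta^k$ is a martingale difference, $R_K=N/D$ and $|J|\le\omega_KD$. Since $\operatorname{Var}_\nu\le2\operatorname{Var}_\lambda$, Eq. (9) gives $\mathbb EV^{k-1}\le8Bs_k$.

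Put $u^k=\bar y^k-\bar y^{k-1}$ and

$$A=\sum_{m\in S_k}\nu_m\|y_m^{k-1}-\bar y^{k-1}\|^2,\qquad A'=\sum_{m\in S_k}\nu_m\|y_m^k-\bar y^{k-1}\|^2.$$

Then $A'-A=V^k-V^{k-1}+\|u^k\|^2$, and Cauchy–Schwarz gives $\|u^k\|^2\le4q(A+A')$. It follows that

$$\|u^k\|^2\le8q\left(2A+V^k-V^{k-1}\right).$$

As $\mathbb EA\le2q\,\mathbb EV^{k-1}$, the sequence $W=(u^k)$ satisfies

$$\|W\|^2\le256q^2B\|Z\|^2+64qBs_{K+1}\le256\,\theta^2D.$$

For $\eta_g=1$ we have $W=Y+Z$, so $2N+D=2\langle W,X\rangle+\|W\|^2-J$. Consequently,

$$|2R_K+1|\le32\theta+256\theta^2+\omega_K\le49\theta.$$

*(b)* Assume $\alpha<1$, since otherwise the claim is trivial. Generate rounds $k-2,k-1,k$ from an i.i.d. stream with law $\lambda$, discarding repeats within a round. With probability at least $1-\alpha$, the first $3B$ entries are distinct.

Conditional on that event, $w^{k-2},w^{k-1},w^k$ are exchangeable averages from the same pool $y^{k-3}$. They are almost surely distinct and form a possibly flat triangle. Its angles $\varphi_i$ sum to $\pi$, and

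$$\sum_i\cos\varphi_i=1+4\prod_i\sin(\varphi_i/2)\in[1,3/2].$$

The turning angle $\arccos C^k$ is the supplement of the angle at $w^{k-1}$. By exchangeability, its conditional mean is $2\pi/3$, and the conditional mean of $C^k$ lies in $[-1/2,-1/3]$. On the complementary event use $-1\le C^k\le1$. ∎

### Proof of Theorem 3

Put $\delta=\min\{1/4,\,|\rho+1/2|/2\}$. Since $\Lambda\ge1/M_l$, we may assume $M_l\ge\max\{16\chi,1/(2\delta)\}$ by enlarging $c$. Define

$$h_k(n)=\frac n{n+n_{k-1}},\qquad h_k=h_k(n_k).$$

Call round $k\ge3$ *regular* if

$$\left|C^k(n)+\sqrt{h_k(n)(1-h_{k-1})}\right|\le\delta\quad\text{for all }1\le n\le M_u. \tag{10}$$

**Lemma 2.** Let $T=\lfloor(1+\ln\chi)/\delta\rfloor+2$. In the last of any $T$ consecutive regular rounds, the buffer size is $M_l$ if $\rho>-1/2$, and $M_u$ if $\rho<-1/2$.

*Proof.* Suppose $\rho<-1/2$. If the test first succeeds at $n$ in round $j$, then $\sqrt{h_j(n)(1-h_{j-1})}\ge1/2+\delta$. The arithmetic–geometric mean inequality gives

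$$h_j\ge h_j(n)\ge h_{j-1}+2\delta.$$

This cannot happen $T$ times in a row, so some round has $n_j=M_u$. Then $h_j\ge1/2\ge h_{j+1}$, which rules out success in the next regular round. The buffer therefore stays at $M_u$.

Suppose $\rho>-1/2$. If $n_j>M_l$, the test failed at $n_j-1$. Since $h_j\le(1+1/M_l)\,h_j(n_j-1)$, Eq. (10) gives

$$h_j(1-h_{j-1})\le(1+2\delta)\left(\tfrac12-\delta\right)^2\le\frac{1-2\delta}4.$$

Thus, whenever $n_j>M_l$,

$$h_{j-1}\le\frac{1+\delta}2\quad\Longrightarrow\quad h_j\le\frac{1-\delta}2. \tag{11}$$

Suppose all $T$ buffers exceed $M_l$. The rounds then consist of a run with $h_j>(1+\delta)/2$, at most one further round, and a run with $h_j\le(1-\delta)/2$. The ratio $n_j/n_{j-1}=h_j/(1-h_j)$ is at least $e^{2\delta}$ in the first run and at most $e^{-2\delta}$ in the second. Each run has length at most $\ln\chi/(2\delta)$, contradicting the choice of $T$.

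Hence some $n_j=M_l$, and then $h_j\le1/2$. A larger next buffer would have $h_{j+1}>1/2$, contrary to Eq. (11). ∎

It remains to show that each round $k\ge3$ fails to be regular with probability $O_{\rho,\chi}(\Lambda)$.

Let $\mathcal H_k$ be the server's history through round $k$. Write each pool entry as $x_m^k$ plus its noise. The $x_m^k$ are $\mathcal H_k$-measurable. Because the server stops using only reports it has received, the pending noises remain i.i.d. $N(0,\Gamma)$ given $\mathcal H_k$. Let $\bar x^k$ and $U^k$ be the mean and variance of the $x_m^k$.

In round $k$, extend the report order to $m_1,\dots,m_M$. Put $e_i=x_{m_i}^{k-1}-\bar x^{k-1}$, and let $\xi_i$ be the corresponding noise. With bars denoting running means, aggregating $n$ reports would give

$$w^k(n)=\bar x^{k-1}+\bar e_n^k+\bar\xi_n^k. \tag{12}$$

Running means of an exchangeable sequence form a reverse martingale. Suppose such a sequence satisfies $\mathbb E\|\bar a_n\|^2\le A/n$, and put $\ell=\log_2(2M_u)$. Doob's $L^2$ inequality, applied directly and then on dyadic blocks, gives

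$$\mathbb E\max_{M_l\le n\le M_u}\|\bar a_n\|^2\le\frac{4A}{M_l},\qquad \mathbb E\max_{n\le M_u}n\|\bar a_n\|^2\le8\ell A. \tag{13}$$

Given $\mathcal H_{k-1}$, this applies to $e_i$, $\xi_i$ and $e_i+\xi_i$, with $A=U^{k-1}$, $1$ and $U^{k-1}+1$, respectively.

*The noiseless pool is concentrated and moves slowly.* Measuring the new pool from $\bar x^{k-1}$ gives

$$MU^k\le MU^{k-1}-\sum_{i\le M_l}\|e_i\|^2+2M_u\|\bar e^k_{n_k}+\bar\xi^k_{n_k}\|^2+2M_uG^2.$$

By Eq. (13) and $M_l\ge16\chi$,

$$M\,\mathbb EU^k\le(M-M_l/2)\,\mathbb EU^{k-1}+8\chi+2M_uG^2.$$

Since $U^0\le G^2$, induction yields $\mathbb EU^k\le16\chi/M_l+4\chi G^2$ for every $k$.

Next, $M(\bar x^k-\bar x^{k-1})$ equals $n_k\bar\xi_{n_k}^k$ plus the sum of the $n_k$ new vectors $g$. Using Eq. (13) again, we obtain

$$\mathbb E\max_{n\le M_u}n\|\bar e_n^k\|^2+M_u\,\mathbb E\|\bar x^k-\bar x^{k-1}\|^2=O_\chi(\Lambda). \tag{14}$$

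*The rescaled noise averages are nearly orthonormal.* The martingale $\|\sum_{i\le n}\xi_i\|^2-n$ has second moment $2n^2\operatorname{tr}\Gamma^2\le2n^2/d_{\rm eff}$. Doob's inequality on dyadic blocks gives the first bound below. Eq. (13) gives the second, for any $\mathcal H_{k-1}$-measurable unit vector $f$:

$$\mathbb E\max_{n\le M_u}\left(n\|\bar\xi_n^k\|^2-1\right)^2\le\frac{32\ell}{d_{\rm eff}},\qquad \mathbb E\max_{n\le M_u}n\langle f,\bar\xi_n^k\rangle^2\le\frac{8\ell}{d_{\rm eff}}. \tag{15}$$

*Conclusion.* Set

$$f_0=\sqrt n\,\bar\xi_n^k,\qquad f_1=\sqrt{n_{k-1}}\,\bar\xi_{n_{k-1}}^{k-1},\qquad f_2=\sqrt{n_{k-2}}\,\bar\xi_{n_{k-2}}^{k-2}.$$

Fix $0<\tau<1$. Apply Markov's inequality to Eqs. (14) and (15) in rounds $k-2,k-1,k$, taking $f$ in the directions of the earlier noise averages. Outside an event of probability $O_\chi(\Lambda/\tau^2)$, the following hold for all $n\le M_u$:

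- The Gram matrix of $f_0,f_1,f_2$ is entrywise within $2\tau$ of the identity.
- In each of these three rounds $j$, both $\sqrt n\|\bar e_n^j\|$ and $\sqrt{M_u}\|\bar x^j-\bar x^{j-1}\|$ are at most $\tau$.

Eq. (12) then gives, with remainders of norm at most $3\tau$,

$$\frac{w^k(n)-w^{k-1}}{\sqrt{1/n+1/n_{k-1}}}=\sqrt{1-h_k(n)}\,f_0-\sqrt{h_k(n)}\,f_1+O(\tau),$$

$$\frac{\Delta^{k-1}}{\sqrt{1/n_{k-1}+1/n_{k-2}}}=\sqrt{1-h_{k-1}}\,f_1-\sqrt{h_{k-1}}\,f_2+O(\tau).$$

Both vectors have norm $1+O(\tau)$, and their inner product is $-\sqrt{h_k(n)(1-h_{k-1})}+O(\tau)$, with absolute constants. Taking $\tau$ to be a small absolute multiple of $\delta$ proves Eq. (10). A union bound over $T$ rounds and Lemma 2 complete the proof, with $k_0=T+2$. ∎

## References

[1] H. Zhou, J. Fu, Y. Yuan, L. Guo, and X. Zhang, "Similarity-guided rapid deployment of federated intelligence over heterogeneous edge computing," in *IEEE INFOCOM*, 2025.

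[2] H. Kesten, "Accelerated stochastic approximation," *Ann. Math. Statist.*, vol. 29, 1958.

[3] G. Ch. Pflug, "On the determination of the step size in stochastic quasigradient methods," IIASA Collaborative Paper, 1983.

[4] S. Pesme, A. Dieuleveut, and N. Flammarion, "On convergence-diagnostic based step sizes for stochastic gradient descent," in *ICML*, 2020.

[5] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934, 2019.

[6] Q. Ma, Y. Xu, H. Xu, Z. Jiang, L. Huang, and H. Huang, "FedSA: A semi-asynchronous federated learning mechanism in heterogeneous edge computing," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 12, 2021.

[7] J. Nguyen *et al.*, "Federated learning with buffered asynchronous aggregation," in *AISTATS*, 2022.

[8] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," arXiv:1605.09774, 2016.

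[9] D. Aldous and D. Lanoue, "A lecture on the averaging process," *Probab. Surveys*, vol. 9, 2012.

[10] F. Mallmann-Trenn, Y. Maus, and D. Pajak, "Noidy conmunixatipn: On the convergence of the averaging population protocol," arXiv:1904.10984, 2019.

[11] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[12] B. Kadoch, W. J. T. Bos, and K. Schneider, "Directional change of fluid particles in two-dimensional turbulence and of football players," *Phys. Rev. Fluids*, vol. 2, 064604, 2017.

[13] H. S. Wall, *Analytic Theory of Continued Fractions*. Van Nostrand, 1948.

[14] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.
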